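# The Limits of Greedy Tuning in Mismatched Data Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mismatched message passing detector M-LAMA of Jeon, Maleki, and Studer tunes a variance parameter greedily, one iteration at a time. This rule was stated to be as good as tuning all iterations jointly. We show that the statement fails for general mismatched priors, and we determine how much joint tuning can gain. All results concern state evolution, which describes the large-system limit.

For real-valued or separable priors $e^{-U}$ and an unrestricted parameter, greedy tuning is optimal whenever $U$ is self-concordant, $|U'''|\le 2(U'')^{3/2}$. The constant $2$ cannot be increased. For another prior, with QPSK in a square system, greedy tuning has an error floor that a different schedule removes.

The gain in the number of users is nevertheless bounded. For every prior and every set of admissible parameter values, greedy tuning at system ratio $\beta/K$ is at least as good as any schedule at ratio $\beta$. Here $K=2$ for real-valued or separable priors, and $K=2.461\ldots$ for general complex-valued priors. Both constants are best possible in this generality, as shown by examples with QPSK, two admissible parameter values, and small system ratios.

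## I. Introduction

A massive multi-user multiple-input multiple-output (MIMO) receiver observes $\mathbf y=\mathbf H\mathbf s_0+\mathbf n$ and must recover the $M_{\rm T}$ symbols in $\mathbf s_0$ from $M_{\rm R}$ antennas. The LAMA algorithm [2] does so by approximate message passing (AMP), with the posterior mean of a symbol as its denoiser. Because that function is costly in hardware, Jeon, Maleki, and Studer [1] proposed M-LAMA, which computes the posterior mean under a mismatched prior and a postulated noise variance $\tau$.

The component that distinguishes M-LAMA is its tuning stage. Each iteration uses the $\tau$ that minimizes the current mean-square error (MSE). According to [1, Thm. 3], these greedy choices also minimize the effective noise variance after any number of iterations. The proof is omitted there, with a reference to the analogous result for soft thresholding [4].

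The argument for greedy optimality needs the tuned MSE to be nondecreasing in the noise variance. This is automatic for a matched prior. A mismatched estimator, however, can benefit from additional noise, so a deliberately poor iteration may pay off later. We ask for which priors this can happen and how large the benefit can be.

### A. Contributions

We work with the state evolution (SE) recursion at system ratio $\beta=M_{\rm T}/M_{\rm R}$. The first three results concern real-valued or separable priors, with $\tau$ ranging over $(0,\infty)$.

- We prove that greedy tuning is optimal for every constellation if the mismatched prior is self-concordant (Theorem 2). The proof uses a sharp skewness bound for such densities (Lemma 3). A separate argument covers the hypercube prior of [1] (Lemma 5).
- We show that the constant $2$ in the definition of self-concordance is the exact threshold. Every larger constant admits a log-concave prior for which greedy tuning is suboptimal with QPSK after two iterations (Theorem 4).
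- We construct a prior for which, with QPSK and $\beta=1$, greedy tuning has an error floor and joint tuning has none (Theorem 6).
- For all priors and all sets of admissible values of $\tau$, we prove that joint tuning gains at most a factor $K_1=2$ in system ratio in the real-valued or separable case, and at most $K_2=2.461\ldots$ in the complex-valued case (Theorem 8).
- We show that both factors are approached by the exact recovery thresholds of QPSK systems with a two-point tuning set and small system ratio (Theorem 9).

We do not determine the best factor for the particular tuning set $(0,\infty)$.

### B. Related Work

Mousavi, Maleki, and Baraniuk proved that greedy tuning is optimal for soft thresholding [4, Thm. 3.7], and Zheng et al. treated $\ell_p$ proximal maps [5]. For general denoisers, Metzler et al. [6], [7, Lem. 1] proved greedy or layer-wise optimality under the *assumption* that the tuned MSE is monotone. These are the closest earlier results, and our counterexamples do not affect them. Lemma 1 below is their induction with a constant inserted. Our task is to decide when the assumption holds and how badly it can fail.

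With the true prior available, Bayes AMP is optimal among general first-order methods [8], and layer-wise training can learn it [9]. These results do not compare schedules within a fixed mismatched family. Mismatched Gaussian estimation was studied by Verdú [10]. That noise can help a suboptimal estimator is known as stochastic resonance; see, e.g., [11].

Self-concordance comes from interior-point methods [12]. Bubeck and Eldan proved that log-concave densities have skewness at most $2$ [13], and Lee and Yue refined this for $s$-concave distributions [14]. Lemma 3 is a refinement under a different hypothesis, and uses van Zwet's convex transform order [15]. The two-parameter tilts in Appendix A are those of stochastic localization [16].

### C. Notation

$Z$ is a standard Gaussian vector in $\mathbb R^d$. The scalar Gaussian density and tail function are $\phi$ and $Q$. We write $x_+=\max(x,0)$, and $\delta_a$ for the unit mass at $a$. We identify $\mathbb R^2$ with $\mathbb C$, and $\langle\cdot,\cdot\rangle$ is the real inner product. All variances are per real dimension.

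## II. Mismatched State Evolution and Tuning

### A. The M-LAMA Recursion

Let $d\in\{1,2\}$. The symbol $S$ has a true prior $p$ on a finite constellation in $\mathbb R^d$, with variance $E_s>0$. The mismatched prior $\tilde p$ is a probability measure on $\mathbb R^d$.

The case $d=2$ covers all complex-valued systems. The case $d=1$ covers real-valued systems and *separable* complex-valued ones, in which real and imaginary parts are i.i.d. under both priors. QPSK corresponds to $p$ uniform on $\{\pm1\}^d$.

The denoiser and its MSE are
$$
\mathsf F(r,\tau)=\frac{\int s\,e^{-|r-s|^2/(2\tau)}\,\tilde p(ds)}{\int e^{-|r-s|^2/(2\tau)}\,\tilde p(ds)},\qquad
\Psi(v,\tau)=\frac1d\,\mathbb E\big|\mathsf F(S+\sqrt v Z,\tau)-S\big|^2 .
$$
The map $\mathsf F(\cdot,\tau)$ is the gradient of a convex function, since its Jacobian is the posterior covariance divided by $\tau$. It is Lipschitz if $\tilde p$ has compact support. If $d=1$ and $\tilde p$ is log-concave, the Brascamp–Lieb variance inequality gives
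$$
0\le \partial_r\mathsf F\le1. \tag{1}
$$

For i.i.d. Gaussian channels and Lipschitz denoisers, iteration $t$ of M-LAMA acts in the large-system limit as a Gaussian channel with noise variance $v_t$, where [1, Thm. 1], [3]
$$
v_1=N_0+\beta E_s,\qquad v_{t+1}=N_0+\beta\,\Psi(v_t,\tau_t). \tag{2}
$$
Like [1, Thm. 3], our theorems are statements about (2).

### B. Greedy and Joint Tuning

**Definition 1.** Fix a nonempty *tuning set* $\mathcal T\subseteq(0,\infty)$. A *schedule* is any sequence $(\tau_t)$ in $\mathcal T$. Put $\Psi_\star(v)=\inf_{\tau\in\mathcal T}\Psi(v,\tau)$. *Greedy tuning* produces the variances
$$
g_1=N_0+\beta E_s,\qquad g_{t+1}=N_0+\beta\,\Psi_\star(g_t).
$$
It is *optimal* if $g_t\le v_t$ for all $t$ and all schedules.

The setting of [1] is $\mathcal T=(0,\infty)$, where the infimum includes the limits $\tau\to0$ and $\tau\to\infty$. A finite $\mathcal T$ models a grid search.

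**Lemma 1.** Let $K\ge1$, and suppose that $\Psi_\star(v)\le K\Psi_\star(v')$ for all $0<v\le v'$. Then greedy tuning at any ratio $\beta'\le\beta/K$ satisfies $g_t\le v_t$ for every $t$ and every schedule at ratio $\beta$ with the same $N_0$.

*Proof.* Clearly $g_1\le v_1$. If $g_t\le v_t$, then $\beta'\Psi_\star(g_t)\le\beta\Psi_\star(v_t)\le\beta\Psi(v_t,\tau_t)$. ∎

## III. Optimality of Greedy Tuning: Log-Concave Priors

In this section, $d=1$ and $\mathcal T=(0,\infty)$.

### A. Self-Concordant Priors

**Definition 2.** A probability density proportional to $e^{-U}$ on an open interval is *$C$-self-concordant* if $U$ is three times continuously differentiable, $U''>0$, $U\to\infty$ at each finite endpoint, and
$$
|U'''|\le C\,(U'')^{3/2}.
$$

The standard notion [12] has $C=2$. It includes Gaussian densities, gamma densities of shape at least $2$, and the softened hypercube priors proportional to $(\alpha^2-s^2)^m$ on $(-\alpha,\alpha)$ with $m\ge1$. The property is preserved by affine changes of variable and by adding a convex quadratic to $U$. In particular, every posterior inherits it.

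**Theorem 2.** If $\tilde p$ is $2$-self-concordant, then $\Psi_\star$ is nondecreasing. Hence greedy tuning is optimal for every $p$, $\beta$, and $N_0$.

The proof is in Appendix A. It lowers $v$ while holding $v/\tau^2+1/\tau$ fixed. Along this curve the MSE cannot increase, provided that every posterior has skewness at most $\sqrt2$ in absolute value. The next lemma, proved in Appendix B, supplies that bound.

**Lemma 3.** A $C$-self-concordant density with variance $V$ and third central moment $\mu_3$ satisfies
$$
|\mu_3|\le\frac{2C}{\sqrt{4+C^2}}\,V^{3/2}.
$$
For $C>0$, equality holds for the gamma density of shape $1+4/C^2$.

### B. Sharpness of the Constant

In optimization, the value $C=2$ is a convenient normalization. For tuning it is a threshold, as we prove in Appendix C.

**Theorem 4.** Let $p$ be uniform on $\{\pm1\}$. For every $C>2$, there exist a $C$-self-concordant $\tilde p$, parameters $\beta,N_0>0$, and a schedule with $v_3<g_3$.

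The prior is a shifted and scaled gamma density. Its denoiser is $1$-Lipschitz by (1), so [1, Thm. 3] fails even for log-concave priors.

### C. Uniform Hypercube Prior

The uniform prior does not satisfy Definition 2, but its symmetry permits a different argument, given in Appendix D.

**Lemma 5.** If $\tilde p$ is uniform on $[-\alpha,\alpha]$, then $\Psi(\cdot,\tau)$ is nondecreasing for every $p$ and $\tau$. Hence greedy tuning is optimal.

The conclusion of [1, Thm. 3] is therefore correct for the Gaussian and hypercube priors studied in that paper.

## IV. The Gain of Joint Tuning: General Priors

### A. An Error Floor Caused by Greedy Tuning

For general priors, the ratio between the greedy and the jointly tuned noise variance is unbounded. The proof is in Appendix E.

**Theorem 6.** Let $d=1$, $p$ be uniform on $\{\pm1\}$, $\beta=1$, and $\mathcal T=(0,\infty)$. There exist a compactly supported $\tilde p$ and constants $c_1,c_2,c_3>0$ such that, for every $N_0\in[0,c_1]$:

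1. greedy tuning has $g_t\ge c_2$ for all $t$;
2. some schedule has $\limsup_t v_t\le c_3N_0$.

The bit error rate at variance $v$ is $Q(1/\sqrt v)$. As $N_0\to0$, it stays bounded away from zero under greedy tuning and vanishes under joint tuning.

### B. A Universal Bound

Let $\varphi_0=0.7765\ldots$ be the solution in $(0,\pi/2)$ of $\tan\varphi_0=\tanh(\pi-\varphi_0)$, and define
$$
K_1=2,\qquad K_2=\frac{\pi}{\varphi_0+\sin\varphi_0\cos\varphi_0}=2.461\ldots
$$
These constants arise in a mean value inequality, proved in Appendix F.

**Lemma 7.** Every continuously differentiable convex function $f:\mathbb R^d\to\mathbb R$ satisfies, for all $\sigma>0$,
$$
|\nabla f(0)|^2\le K_d\,\mathbb E|\nabla f(\sigma Z)|^2 .
$$

For $N_0=0$, define the *exact recovery thresholds*
$$
\beta^{\rm greedy}=\sup\{\beta:g_t\to0\},\qquad
\beta^{\rm joint}=\sup\{\beta:v_t\to0\text{ for some schedule}\},
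$$
with $\sup\varnothing=0$.

**Theorem 8.** For all $p$, $\tilde p$, and $\tau$,
$$
\Psi(v,\tau)\le K_d\,\Psi(v',\tau)\quad\text{whenever }v\le v'. \tag{3}
$$
Hence, for every $\mathcal T$ and $N_0$, greedy tuning at any ratio $\beta'\le\beta/K_d$ satisfies $g_t\le v_t$ for every $t$ and every schedule at ratio $\beta$. In particular, $\beta^{\rm joint}\le K_d\,\beta^{\rm greedy}$.

*Proof.* Condition on $S$ and $Z$. The map $z\mapsto\mathsf F(S+\sqrt vZ+z,\tau)-S$ is the gradient of a smooth convex function. Apply Lemma 7 to it, with an independent Gaussian vector and $\sigma^2=v'-v$. Averaging over $S$ and $Z$ gives (3). Now take the infimum over $\tau\in\mathcal T$ and apply Lemma 1. ∎

### C. Sharpness of the Bound

The next result, proved in Appendix G, shows that one binary decision per iteration suffices to approach the full gain.

**Theorem 9.** Let $d\in\{1,2\}$, let $p$ be uniform on $\{\pm1\}^d$, and let $1/K_d<\gamma<1$. There exist a finitely supported $\tilde p$, a two-point tuning set $\mathcal T$, and a small ratio $\beta>0$ such that, for $N_0=0$:

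1. some schedule at ratio $\beta$ has $v_t\to0$;
2. greedy tuning has $g_t\not\to0$ at every ratio at least $\gamma\beta$.

By Theorems 8 and 9, the supremum of $\beta^{\rm joint}/\beta^{\rm greedy}$, over priors and tuning sets with positive finite thresholds, equals $K_d$.

## V. Conclusions

For real-valued or separable priors and unrestricted $\tau$, the tuning stage of M-LAMA is optimal under self-concordance, and the constant in that condition is sharp. Other priors can give it an avoidable error floor. For all priors and tuning sets, reducing the system ratio by the factor $K_d$ makes up for the entire loss, and no smaller factor does so in this generality.

The examples in Theorems 6 and 9 use widely separated scales, and their error floors are very small. They mark the limits of general guarantees and are not proposed as detectors.

Two questions remain open. The first is the best factor in Theorem 8 when $\mathcal T=(0,\infty)$. The second is the analogue of Theorem 2 for non-separable priors.

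## Appendix A: Proof of Theorem 2

Fix a symbol $a$. Let $h(\theta,\kappa)$, $V$, and $\mu_3$ be the mean, variance, and third central moment of $s-a$ under the measure proportional to
$$
e^{\theta(s-a)-\kappa(s-a)^2/2}\,\tilde p(ds).
$$
Then $\mathsf F(a+z,\tau)-a=h(z/\tau,1/\tau)$, and
$$
\partial_\theta h=V,\qquad \partial_\theta^2h=\mu_3,\qquad \partial_\kappa h=-\tfrac12\mu_3-hV. \tag{4}
$$
Put $J(\xi,\kappa)=\mathbb E\,h(\sqrt\xi Z,\kappa)^2$. The MSE given $S=a$ is $J(v/\tau^2,1/\tau)$.

By (1), $V\le1/\kappa$. By Lemma 3, $|\mu_3|\le\sqrt2\,V^{3/2}$. These bounds justify differentiation under the expectation. The heat equation and (4) give
$$
\partial_\xi J=\mathbb E[V^2+h\mu_3],\qquad \partial_\kappa J=-\mathbb E[h\mu_3+2h^2V].
$$
Therefore, for $0\le x<\xi$,
$$
\frac{d}{dx}J(\xi-x,\kappa+x)=-\mathbb E\big[V^2+2h\mu_3+2h^2V\big]\le-\mathbb E\big(V-\sqrt{2V}\,|h|\big)^2\le0 .
$$

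Start at $(\xi,\kappa)=(v'/\tau'^2,1/\tau')$. The path does not depend on $a$, and its noise variance $(\xi-x)/(\kappa+x)^2$ takes every value in $(0,v']$. Averaging over $a$ gives $\Psi_\star(v)\le\Psi(v',\tau')$ for all $v\le v'$ and all $\tau'$. Lemma 1 with $K=1$ completes the proof. ∎

## Appendix B: Proof of Lemma 3

It suffices to treat $C>0$. Put $\ell=C/2$ and $k=1+\ell^{-2}$. The function $w=(U'')^{-1/2}$ satisfies $|w'|\le\ell$. It tends to zero at each finite endpoint, since otherwise $U''$, and hence $U$, would be bounded near that endpoint.

Let $G$ have the gamma density of shape $k$, with potential $U_0(x)=x-(k-1)\log x$. Let $\psi$ be the increasing map for which $X=\psi(G)$ has the given density. We claim that $\psi$ is concave.

The change of variables formula reads $\log\psi'=U(\psi)-U_0+\text{const}$. Define $y=\psi''/\psi'$ and $W=w(\psi)/\psi'$. Differentiation gives
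$$
y'=y\,(y+U_0')+W^{-2}-(\ell x)^{-2},\qquad W'\le\ell-Wy. \tag{5}
$$
Suppose that $y>0$ somewhere, and let $(x_1,x_2)$ be a maximal interval on which $y>0$. Then $W\le\ell x$ on this interval, for one of two reasons.

- If $x_1>0$, then $y(x_1)=0$ and $y'(x_1)\ge0$. The first relation in (5) gives $W(x_1)\le\ell x_1$, and the second propagates this bound.
- If $x_1=0$, then $\psi$ is increasing and convex on $(0,x_2)$, so $\psi(0+)$ is a finite endpoint. Hence $w(\psi(x))\le\ell\,(\psi(x)-\psi(0+))\le\ell x\psi'(x)$.

It follows that $y'\ge y(y+U_0')$, or equivalently
$$
\big(e^{U_0}/y\big)'\le-e^{U_0}\quad\text{on }(x_1,x_2).
$$
If $x_2<\infty$, this contradicts $y(x_2)=0$. If $x_2=\infty$, it forces the positive function $e^{U_0}/y$ to become negative. This proves the claim.

Van Zwet's theorem [15] states that an increasing convex transformation does not decrease the skewness $\mu_3/V^{3/2}$, provided the third moments exist. Both $X$ and $G$ are log-concave, so all their moments exist. Since $G=\psi^{-1}(X)$, the skewness of $X$ is at most that of $G$, which is $2/\sqrt k=2C/\sqrt{4+C^2}$.

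The same argument applies to $-X$. Finally, $|U_0'''|=C(U_0'')^{3/2}$, which gives the equality case. ∎

## Appendix C: Proof of Theorem 4

Let $\tilde p$ be the gamma density of shape $k=1+4/C^2\in(1,2)$. We first take $S$ equal to the constant $a=k+m$, where $m=k/2+\varepsilon<1$ and $\varepsilon\ge0$ is small. With $h$ as in Appendix A, put
$$
j(\theta,\kappa)=\tfrac12\big[h(\theta,\kappa)^2+h(-\theta,\kappa)^2\big]-m^2,
$$
so that $\Psi(\sigma^2,1/\kappa)=m^2+\mathbb E\,j(\kappa\sigma Z,\kappa)$.

The function $h$ is smooth in $(\theta,\kappa,\varepsilon)$ for $|\theta|\le3/4$, up to the boundary $\kappa=0$, and $h(\theta,0)=k\theta/(1-\theta)-m$. At the origin, $V=k$ and $\mu_3=2k$. Direct calculation and (4) give
$$
j(\theta,0)=\frac{2k^2\theta^4}{(1-\theta^2)^2}-\frac{2k\varepsilon\theta^2}{1-\theta^2},\qquad
\partial_\kappa j(0,0)=2km(1-m). \tag{6}
$$
The last quantity is positive at $\varepsilon=0$ precisely because $k<2$.

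*1) A variance at which $\Psi_\star\ge m^2$.* There are $c,\kappa_0,\varepsilon_0>0$ such that
$$
j(\theta,\kappa)\ge c\kappa-8\varepsilon\theta^2\qquad(\theta\in\mathbb R,\ 0<\kappa\le\kappa_0,\ 0\le\varepsilon\le\varepsilon_0). \tag{7}
$$
For $|\theta|\le\theta_0$, with $\theta_0\le1/2$ small, this follows from (6) and continuity of $\partial_\kappa j$. For $\theta_0\le|\theta|\le3/4$, continuity and (6) bound $j$ below by a positive constant once $\kappa_0$ and $\varepsilon_0$ are small. For $|\theta|\ge3/4$, monotonicity gives $h(|\theta|,\kappa)\ge h(3/4,\kappa)>2$ for small $\kappa$, so $j>1$.

Integration by parts under the posterior gives $\mathsf F(r,\tau)=r-\tau\,\mathbb E[U_0'(s)\mid r]\ge r-\tau$. We can therefore fix $\sigma$, independently of $\varepsilon$, so large that
$$
\Psi(v,\tau)\ge\mathbb E(\sqrt vZ-1/\kappa_0)_+^2\ge4\qquad(v\ge\sigma^2/2,\ \tau\le1/\kappa_0). \tag{8}
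$$
Now fix $\varepsilon\in(0,\varepsilon_0]$ with $8\varepsilon\kappa_0\sigma^2\le c$. Then (7) and (8) give $\Psi_\star(\sigma^2)\ge m^2$.

*2) A larger variance at which $\Psi_\star<m^2$.* Take $v=\rho^{-4}$ and $\tau=\rho^{-3}$, so that $\theta=\rho Z$ and $\kappa=\rho^3$. On $|\theta|\le1/2$ we have $j=-2k\varepsilon\theta^2+O(\theta^4+\kappa)$. The complementary event contributes an exponentially small amount as $\rho\to0$, because $|h(\theta,\kappa)|\le|h(0,\kappa)|+|\theta|/\kappa$. Thus
$$
\Psi(\rho^{-4},\rho^{-3})=m^2-2k\varepsilon\rho^2+O(\rho^3).
$$
Hence $\Psi_\star(\bar v)<\Psi_\star(\sigma^2)$ for some $\bar v>\sigma^2$.

*3) The schedule.* Replace $S$ by a uniform variable on $\{a\pm\eta\}$. By (1), this changes $\sqrt\Psi$ by at most $\eta$, uniformly in $(v,\tau)$. Fix $\eta<1/2$ so small that $\Psi_\star(\bar v)<\Psi_\star(\sigma^2)$ persists.

Again by (1), $\Psi_\star$ is continuous. Let $v^*<\bar v$ be its largest maximizer on $[\sigma^2,\bar v]$. For small $\beta$, the intermediate value theorem gives $N_0\in(v^*/2,v^*)$ with $g_2=v^*$.

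The continuous function $\sqrt{\Psi(g_1,\cdot)}$ is not constant. It exceeds $3/2$ at $\tau=1/\kappa_0$ by (8), and it tends to $\sqrt{m^2+\eta^2}<3/2$ as $\tau\to\infty$. Some $\tau_1$ therefore gives $v_2\in(v^*,\bar v]$. Then $\Psi_\star(v_2)<\Psi_\star(g_2)$, so some $\tau_2$ gives $v_3<g_3$.

The change of variable $s\mapsto(s-a)/\eta$ turns the constellation into $\{\pm1\}$. ∎

## Appendix D: Proof of Lemma 5

We use a result of Ellis, Monroe, and Newman [17]. Let $U$ be even and continuously differentiable, tend to infinity, and have $U'$ convex on $[0,\infty)$. Then the third derivative of $\theta\mapsto\log\int e^{\theta s-U(s)}ds$ is nonpositive for $\theta\ge0$.

Apply this to $U(s)=(s/\alpha)^{2n}+s^2/(2\tau)$ and let $n\to\infty$. It follows that the odd function $\mathsf F=\mathsf F(\cdot,\tau)$ has a derivative that is nonincreasing in $|r|$.

By symmetry, consider a symbol $a\ge0$, and put $e(z)=\mathsf F(a+z)-a$. By (1), $e(0)\le0$. For $z>0$ we thus have $e(z)\ge e(-z)=-|e(-z)|$, and
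$$
\frac12\frac d{dz}\big[e(z)^2+e(-z)^2\big]\ge|e(-z)|\,\big(\mathsf F'(a-z)-\mathsf F'(a+z)\big)\ge0 .
$$
Hence $\mathbb E\,e(\sqrt vZ)^2$ is nondecreasing in $v$. Average over $a$ and apply Lemma 1. ∎

## Appendix E: Proof of Theorem 6

The prior has three parts. Two main atoms have a slightly wrong amplitude, which causes a bias that noise can reduce. A light component matters only for tiny $\tau$, where it acts as a quantizer. One remote atom makes large $\tau$ useless.

*1) Constants.* The function $G(x)=x^2Q(x)$ decreases to zero on $[\sqrt2,\infty)$, because $G'(x)<(2-x^2)\phi(x)$. Also $G(\sqrt2)>1/8$. Choose $x_*>\sqrt2$ with $G(x_*)=1/8$, and put $\lambda=2x_*\sqrt{0.85}>1$. For $M\ge2$, define
$$
N(u)=\mathbb E\min(\sqrt u\,Z_+,M)^2+\lambda^2Q\big(\lambda/(2\sqrt u)\big).
$$
The first term is at most $u/2$ and tends to $u/2$ as $M\to\infty$. The second equals $4u\,G(\lambda/(2\sqrt u))$. Since $G(1.5)>1/8$, we have $x_*>1.5$, so the argument of $G$ exceeds $\sqrt2$ for all $u\le0.87$. We can therefore fix $M$ and $\varrho<1$ with
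$$
N(u)\le\varrho u\quad(0<u\le0.83),\qquad N(0.87)>0.87 . \tag{9}
$$

For small $b>0$, let $T_\tau(r)=(1+b)\tanh((1+b)r/\tau)$. Define $\bar\tau$ by $T_{\bar\tau}(1)=1+15b/16$. Then $\bar\tau$ is continuous in $b$, and $b=e^{-(2+o(1))/\bar\tau}$. Here and below, $O(\cdot)$ and $o(\cdot)$ refer to $b\to0$. For each $x$,
$$
b^{-1}\big(T_{\bar\tau}(1+\bar\tau x/2)-1\big)\to1-e^{-x}/16, \tag{10}
$$
and the left side is bounded in modulus by $1+e^{2|x|}$.

*2) The prior and its denoisers.* Let $\nu$ be the symmetric measure whose restriction to $(0,\infty)$ is $\delta_{1-\lambda b}$ plus Lebesgue measure on $[1,1+Mb]$. Set
$$
\tilde p\ \propto\ \delta_{1+b}+\delta_{-1-b}+L^{-1}\nu+e^{L^2/(2\bar\tau)}\delta_L .
$$
We choose $b$ first, then take $L$ sufficiently large, and assume $N_0\le b^3$.

For $\omega\in[0,\infty]$, let $q_\omega(r)$ minimize $(r-s)^2+b^2\omega^2\,\mathbb 1\{|s|\ne1+b\}$ over $s\in\operatorname{supp}\nu$. The minimizer is unique for almost every $r$ and is nondecreasing in $r$. Let $\underline\Psi(v)$ be the infimum of the MSE at variance $v$ over all $q_\omega$ and all $T_\tau$ with $\tau\le\bar\tau$. These maps are uniformly bounded, so $\underline\Psi$ is continuous. We claim that, for large $L$,
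$$
\Psi_\star(v)\ge\underline\Psi(v)-b^3\qquad(b^2/2\le v\le2). \tag{11}
$$

To see this, consider any sequence $L\to\infty$ with parameters $\tau_L$, and put $r_L=L(1-\tau_L/\bar\tau)/2$. For fixed $r$, the posterior log-odds of the atom $L$ equal $L(r-r_L)/\tau_L$, up to an error of at most a constant times $1+1/\tau_L$. Along a subsequence, one of two cases occurs.

- *$r_L$ is bounded above.* The log-odds tend to infinity for all large $r$, whether $\tau_L$ stays bounded or diverges. Hence $\mathsf F(r,\tau_L)\to\infty$ on a half-line.
- *$r_L\to\infty$.* Then $\tau_L<\bar\tau$, and the contribution of the remote atom to $\mathsf F$ vanishes pointwise. If $\tau_L\to\tau>0$, then $\mathsf F\to T_\tau$. If $\tau_L\to0$, pass to a subsequence with $2\tau_L\log L\to b^2\omega^2$. Laplace's method gives $\mathsf F\to q_\omega$ almost everywhere.

Fatou's lemma and compactness of the range of $v$ now prove (11). For each fixed $\tau<\bar\tau$, the remote atom is negligible unless $r$ is of order $L$. Gaussian tail bounds then show that $\Psi(v,\tau)$ converges to the MSE of $T_\tau$.

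For fixed $L$ and $\tau\to0$, the denoiser becomes the nearest-point map onto $\operatorname{supp}\tilde p$. Call its MSE $\Psi_0$. We separate outputs in the correct cluster, in the opposite cluster, and at $L$. The last contribute at most $(L+1)^2Q((L/2-1)/\sqrt v)$. Hence, for large $L$,
$$
\Psi_\star(v)\le\Psi_0(v)\le b^2N(v/b^2)+(4+O(b))\,Q(1/\sqrt v)\qquad(v\le2). \tag{12}
$$
Since $N$ is bounded, it follows for small $b$ that
$$
N_0+\Psi_0(v)<\bar\tau^3\qquad(v\le2\sqrt{\bar\tau}). \tag{13}
$$

*3) Greedy tuning cannot leave $I=[0.87b^2,\bar\tau^3]$.* By (11) and (13), it suffices to show that $\underline\Psi\ge(0.87+\eta)b^2$ on $I$, with $\eta>0$ independent of $b$. The maps $T_\tau$ and $q_\omega$ are odd, so we condition on $S=1$.

For $r>0$ and $\tau\le\bar\tau$, we have $T_\tau(r)\ge T_{\bar\tau}(r)$. On $I$, the noise is $o(\bar\tau)$ in probability. By (10), the MSE of $T_\tau$ is at least $((15/16)^2-o(1))b^2$, and $(15/16)^2>0.878$.

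For $q_\omega$, write $r=1+bz$ and $v=b^2u$ with $u\ge0.87$, and measure errors in units of $b$. Outputs in the negative cluster only increase the error. We may thus restrict the scaled outputs to $\{-\lambda\}\cup[0,M]$, with every output except $1$ penalized.

- *Case $\omega\le1$.* The output is $-\lambda$ for $z<-\lambda/2$, and $0$ for $-\lambda/2<z<0$. For $z>0$ it is $\min(z,M)$, except that it equals $1$ when $|z-1|<\omega$. Its modulus is nondecreasing in $|z|$ on each half-line, so it suffices to take $u=0.87$. With $\phi_u$ the $\mathcal N(0,u)$ density, the MSE exceeds $N(u)$ by
$$
\int_0^\omega t\,\big[(2-t)\phi_u(1-t)-(2+t)\phi_u(1+t)\big]\,dt .
$$
This is nonnegative, since $e^{2t/u}\ge1+2t\ge(2+t)/(2-t)$ on $[0,1]$.

- *Case $\omega>1$.* The output is at least $1$ for $z\ge0$, and is $-\lambda$ or $1$ for $z<-\lambda/2$. If it equals $1$ at some $z<-\lambda/2$, monotonicity shows that its modulus is at least $1$ everywhere. Otherwise the MSE is at least $1/2+\lambda^2Q(\lambda/(2\sqrt u))\ge N(0.87)$.

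Together with (9), these bounds prove that $I$ is invariant.

*4) Greedy tuning enters $I$.* Let $f(v)=4Q(1/\sqrt v)$ be the MSE of the sign function. Then $f(0+)=0$ and
$$
0\le f'\le\max_{x>0}2x^3\phi(x)<0.93 .
$$
Hence the sequence $x_1=1$, $x_{t+1}=f(x_t)$ decreases to zero.

We have $q_\omega=\operatorname{sign}+O(b)$, and $|T_\tau(r)-\operatorname{sign}r|\le b+4e^{-2|r|/\bar\tau}$ for $\tau\le\bar\tau$. The density of $1+\sqrt vZ$ on $[-1/2,1/2]$ is bounded uniformly in $v$. By (11) and (12), both $\Psi_\star$ and $\Psi_0$ therefore equal $f+O(\bar\tau)$ on $[b^2/2,2]$.

Choose $n$ large, and choose $b$ so that $\bar\tau=x_n^2$. Since $f$ is a contraction, induction gives $|g_t-x_t|=O(x_n^2)$ uniformly for $t\le n$. Thus $g_t\ge x_n/2$ for $t\le n$, and $g_n\le2x_n$.

By (13), $g_{n+1}<\bar\tau^3$. Moreover, any estimator has MSE at least $Q(1/\sqrt v)$, since this is the minimal probability of a sign error. Hence
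$$
g_{n+1}\ge Q\big(\sqrt{2/x_n}\big)=e^{-(1+o(1))/\sqrt{\bar\tau}}>b^2 .
$$
So $g_{n+1}\in I$, which proves the first assertion.

*5) A schedule that passes $I$.* Use sufficiently small $\tau$ in the first $n-1$ iterations. As in Step 4, $v_n\le2\sqrt{\bar\tau}$.

As $\tau$ runs over $(0,\infty)$, the quantity $N_0+\Psi(v_n,\tau)$ moves continuously from below $\bar\tau^3$ to above $1$. Choose $\tau_n$ such that $v_{n+1}=\bar\tau^2(\log2)/2$. At this variance, the variable $x$ in (10) is $\mathcal N(0,2\log2)$. The MSE of $T_{\bar\tau}$, divided by $b^2$, therefore tends to
$$
\mathbb E\big(1-e^{-x}/16\big)^2=1-\frac{4}{16}+\frac{16}{256}=\frac{13}{16}<0.82 .
$$
A value $\tau_{n+1}$ slightly below $\bar\tau$, fixed before $L$, gives $v_{n+2}\le0.83b^2$.

Fix $\varrho'\in(\varrho,1)$. By (9) and (12), $\Psi_0(v)<\varrho'v$ on $(0,0.83b^2]$ for small $b$. From then on, sufficiently small parameters give $v_{t+1}\le N_0+\varrho'v_t\le0.83b^2$. Hence $\limsup_t v_t\le N_0/(1-\varrho')$. ∎

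## Appendix F: Proof of Lemma 7

For $d=1$, the derivative $f'$ is monotone. So $|f'|\ge|f'(0)|$ on one of the two half-lines, which proves the claim.

For $d=2$, it suffices to prove the inequality for the average over each circle centered at the origin. After adding a constant, rotating, and rescaling, we may assume that the radius is $1$, $f(0)=0$, and $\nabla f(0)=(1,0)$.

Put $u(\varphi)=f(\cos\varphi,\sin\varphi)_+$. By convexity, $u\ge\cos\varphi$, and the radial derivative of $f$ on the circle is at least $f$. Hence $|\nabla f|^2\ge u^2+u'^2$ almost everywhere on the circle.

Define
$$
u_0(\varphi)=\begin{cases}\cos\varphi,&|\varphi|\le\varphi_0,\\[2pt] \cos\varphi_0\,\dfrac{\cosh(\pi-|\varphi|)}{\cosh(\pi-\varphi_0)},&\varphi_0\le|\varphi|\le\pi.\end{cases}
$$
The choice of $\varphi_0$ makes $u_0$ continuously differentiable and periodic, and $u_0-u_0''=2\cos\varphi\cdot\mathbb 1\{|\varphi|<\varphi_0\}$. Write $(u,w)=\int_{-\pi}^\pi(uw+u'w')$. Integration by parts gives
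$$
(u,u_0)=\int_{-\varphi_0}^{\varphi_0}2u\cos\varphi\,d\varphi\ \ge\ \int_{-\varphi_0}^{\varphi_0}2\cos^2\varphi\,d\varphi=(u_0,u_0)=\frac{2\pi}{K_2}.
$$
By the Cauchy–Schwarz inequality, $(u,u)\ge2\pi/K_2$, as required. ∎

## Appendix G: Proof of Theorem 9

We construct two denoisers from one prior. At $\tau_A$, strong noise reduces the MSE by nearly the factor $K_d$. At $\tau_B$, the MSE is very small below a chosen noise level and very large above it.

*1) The extremal function.* Let $f_0(x)=x_+$ for $d=1$, and $f_0(re^{i\varphi})=r\,u_0(\varphi)$ for $d=2$. The latter is convex because $u_0+u_0''\ge0$.

In both cases, $f_0$ is the support function of a compact convex set $\Xi_0$. This set lies in the unit ball and is invariant under conjugation. Moreover, $\nabla f_0=1$ near the point $1$, and $\mathbb E|\nabla f_0(Z)|^2=1/K_d$.

Fix $1/K_d<\gamma_1<\gamma_2<\gamma$. Take a finite, conjugation-invariant set $\Xi\subseteq\Xi_0$ containing $1$, with support function $f_\Xi$. As $\Xi$ becomes dense in $\Xi_0$, we have $\nabla f_\Xi\to\nabla f_0$ almost everywhere. We can therefore choose $\Xi$ such that the continuous function
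$$
\alpha(x)=\mathbb E\big|\nabla f_\Xi\big(1+\sqrt{x/d}\,Z\big)\big|^2\le1
$$
satisfies $\alpha(0)=1$ and $\alpha(\infty)<\gamma_1$. Fix $D>0$ with $\alpha>\gamma_2/\gamma$ on $[0,3/D^2]$.

*2) The limiting MSE curves.* Put $b=1/10$ and
$$
A(u)=b^2\alpha(u/D^2),\qquad B(u)=c^2\big(e^{2k^2u}-2e^{k^2u/2}+1\big),
$$
where $c>0$ is determined from $k$ by $B(\gamma_2b^2)=1$. The power series of $B$ shows that $B(u)/u$ is increasing. As $k\to\infty$, we have $c\to0$, $B(\gamma_1b^2)\to0$, and $B(1)\to\infty$. Fix $k$ so large that $c<1$ and
$$
B(u)\le u/4\quad(u\le\gamma_1b^2),\qquad A(B(1))<\gamma_1b^2 . \tag{14}
$$
All constants are now fixed, and we let $\beta\to0$.

*3) The prior.* Let $\mathcal O=\{\pm1\}^d$. Set $\tau_A=\beta$, and define $\tau_B$ by
$$
(1+b)\tanh\big((1+b)/\tau_B\big)=1-c .
$$
For $a\in\mathcal O$, put $r_a=(1-D\sqrt\beta)\,a$. Let $\tilde p_1$ be the probability measure with atoms $s=a(1+b\xi)$, for $a\in\mathcal O$ and $\xi\in\Xi$, and weights proportional to $\exp(|s-r_a|^2/(2\beta))$. For $d=2$, the product is complex multiplication.

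The weight of $\xi\neq1$ relative to that of $\xi=1$ is at most $\exp(-dbD(1-\operatorname{Re}\xi)/\sqrt\beta)$. Hence $\tilde p_1$ tends to the uniform law on $(1+b)\mathcal O$.

Let $\tilde p_2$ be uniform on $L\mathcal O$, where $L=k\tau_B/\sqrt{d\beta}$, and set $\tilde p\propto\tilde p_1+w\tilde p_2$. To choose $w$, let $\mathsf F_1$ and $\mathsf F_2$ be the posterior means of the two components at $\tau_B$. Let $\omega(r)$ be the posterior odds of the second component. Then
$$
\mathsf F(r,\tau_B)=\frac{\mathsf F_1+\omega\mathsf F_2}{1+\omega},\qquad \nabla\log\omega=\frac{\mathsf F_2-\mathsf F_1}{\tau_B}. \tag{15}
$$
Both components are invariant under all symmetries of $\mathcal O$. Hence $\mathsf F_i(a)=\lambda_ia$, with real $\lambda_i$ independent of $a$. Here $\lambda_1\to1-c$ and $\lambda_2/L\to1$. Choose $w$ so that $\omega(a)=(1-\lambda_1)/(\lambda_2-1)$. Then
$$
\mathsf F(a,\tau_B)=a\ \text{ exactly},\qquad L\,\omega(a)\to c,\qquad \log w=O(1/\beta).
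$$

*4) The MSE at $\tau_B$.* Write $r=a+\sqrt\beta z$. By (15), $L\omega(r)\to c\,e^{k\langle a,z\rangle/\sqrt d}$ locally uniformly in $z$. For small $\beta$, also $\omega(r)\le\omega(a)e^{2k|z|}$ for all $z$.

The Jacobian of $z\mapsto\mathsf F(a+\sqrt\beta z,\tau_B)$ is $\sqrt\beta/\tau_B$ times the posterior covariance. That covariance has norm at most $O(1)+dL^2\omega$. For bounded $z$, it equals $L^2\omega\,aa^{\mathsf T}+O(1)$. The Jacobian is therefore bounded by a constant times $e^{2k|z|}$, and it converges locally uniformly to the Jacobian of
$$
z\mapsto c\,\big(e^{k\langle a,z\rangle/\sqrt d}-1\big)\,a .
$$
Integrating from $z=0$, where the error vanishes, and using dominated convergence, we obtain
$$
\Psi(\beta u,\tau_B)/u\to B(u)/u\quad\text{uniformly on }(0,3]. \tag{16}
$$

*5) The MSE at $\tau_A$.* The event $|r-a|>1/10$ has probability exponentially small in $1/\beta$, and $|\mathsf F|=O(\beta^{-1/2})$. This event is therefore negligible.

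On its complement, the posterior log-odds of $\tilde p_2$ are at most $O(1/\beta)-c'/\beta^2$ for some $c'>0$. The posterior weight of an atom $s=a'(1+b\xi)$ is proportional to
$$
\exp\!\Big(\frac{2\langle r-r_{a'},\,s-r_{a'}\rangle-|r-r_{a'}|^2}{2\beta}\Big).
$$
For small $\beta$, the numerator in the exponent is below $-1$ when $a'\ne a$, and above $-1/2$ when $a'=a$. Only the cluster at $a$ therefore matters.

For $r=a+\sqrt\beta z$, the weights within that cluster are proportional to $\exp(db\,\langle D+z/a,\xi\rangle/\sqrt\beta)$. Hence $\mathsf F(r,\tau_A)-a\to ab\,\nabla f_\Xi(D+z/a)$ for almost every $z$. Since $Z/a$ has the law of $Z/\sqrt d$, dominated convergence gives
$$
\Psi(\beta u,\tau_A)\to A(u)\quad\text{uniformly on compact subsets of }(0,\infty). \tag{17}
$$

*6) The two recursions.* Let $\mathcal T=\{\tau_A,\tau_B\}$, and fix $\beta$ sufficiently small.

At ratio $\beta$, use the schedule $\tau_B,\tau_A,\tau_B,\tau_B,\ldots$ We have $v_1=\beta$, and $v_2/\beta$ is close to $B(1)$. By (14) and (17), $v_3<\gamma_1b^2\beta$. By (14) and (16), $v_{t+1}\le v_t/2$ for all $t\ge3$. This proves the first assertion.

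Now consider greedy tuning at ratio $\lambda\beta$ with $\lambda\in[\gamma,3]$, and put $u_t=g_t/\beta$. On $[\gamma_2b^2,3]$, we have $B\ge1$ and $\gamma_2b^2/\gamma<A\le b^2$. By (16) and (17),
$$
\gamma_2b^2/\gamma\le\Psi_\star(\beta u)\le1\qquad(\gamma_2b^2\le u\le3).
$$
The recursion $u_{t+1}=\lambda\Psi_\star(\beta u_t)$ therefore preserves this interval, which contains $u_1=\lambda$. Hence $g_t\not\to0$.

Finally, suppose that greedy tuning converged to zero at a ratio above $3\beta$. Since $\mathcal T$ is finite, greedy tuning is itself a schedule. As $K_d<3$, Theorem 8 would force greedy tuning to converge to zero at ratio $\beta$, which we have just excluded. ∎

## References

[1] C. Jeon, A. Maleki, and C. Studer, "Mismatched data detection in massive MU-MIMO," arXiv:2007.06491.

[2] C. Jeon, R. Ghods, A. Maleki, and C. Studer, "Optimal data detection in large MIMO," arXiv:1811.01917.

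[3] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, 2011.

[4] A. Mousavi, A. Maleki, and R. G. Baraniuk, "Consistent parameter estimation for LASSO and approximate message passing," arXiv:1511.01017.

[5] L. Zheng, A. Maleki, H. Weng, X. Wang, and T. Long, "Does $\ell_p$-minimization outperform $\ell_1$-minimization?" *IEEE Trans. Inf. Theory*, 2017.

[6] C. A. Metzler, A. Maleki, and R. G. Baraniuk, "From denoising to compressed sensing," *IEEE Trans. Inf. Theory*, 2016.

[7] C. A. Metzler, A. Mousavi, and R. G. Baraniuk, "Learned D-AMP: Principled neural network based compressive image recovery," arXiv:1704.06625.

[8] M. Celentano, A. Montanari, and Y. Wu, "The estimation error of general first order methods," *Proc. COLT*, 2020.

[9] A. Karan, K. Shah, S. Chen, and Y. C. Eldar, "Unrolled denoising networks provably learn optimal Bayesian inference," arXiv:2409.12947.

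[10] S. Verdú, "Mismatched estimation and relative entropy," *IEEE Trans. Inf. Theory*, 2010.

[11] H. Chen, P. K. Varshney, and J. H. Michels, "Noise enhanced parameter estimation," *IEEE Trans. Signal Process.*, 2008.

[12] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[13] S. Bubeck and R. Eldan, "The entropic barrier: A simple and optimal universal self-concordant barrier," arXiv:1412.1587.

[14] Y. T. Lee and M.-C. Yue, "Universal barrier is $n$-self-concordant," arXiv:1809.03011.

[15] W. R. van Zwet, *Convex Transformations of Random Variables*. Mathematisch Centrum, Amsterdam, 1964.

[16] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, 2013.

[17] R. S. Ellis, J. L. Monroe, and C. M. Newman, "The GHS and other correlation inequalities for a class of even ferromagnets," *Commun. Math. Phys.*, 1976.
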